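# Lower Error Certificates for Hamiltonian PINNs: A Linear Eliashberg–Gromov Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove *a posteriori* lower bounds for the uniform error of a neural approximation to a Hamiltonian flow map. The main result states that if a Lipschitz map lies within distance $\varepsilon$ of an exact symplectic embedding, then it changes the action of every loop by at most $K\varepsilon$ times the length of the loop. The constant $K$ is explicit and involves no derivative of the embedding. For $L$-bi-Lipschitz maps one can take $K=50L^3$ in every dimension. This is a form of the Eliashberg–Gromov rigidity theorem with the optimal, linear rate. It gives error certificates that need no stability constant of the differential equation. A space-time version gives a signed-residual certificate for nonlinear, hard-constrained physics-informed neural networks (PINNs). For smooth networks we obtain the sharp leading constant $1$ and show that the certificate determines, to first order, the distance to the set of Hamiltonian maps. Finally, bi-Hölder limits of Hamiltonian maps with exponent above $(\sqrt5-1)/2$ preserve the action of all rectifiable loops, which is known to fail for continuous limits.

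## 1. Introduction

An upper error bound can confirm that a trained network is accurate. Proving that it is inaccurate requires a lower bound. Huseynov, Ahmadova and Bashirov [1] derived both kinds for ordinary differential equations from one-sided Lipschitz constants. Their scalar lower bound vanishes when the initial condition is imposed exactly, and their signed-residual alternative covers only linear systems. They leave the nonlinear hard-constrained case open and name Hamiltonian dynamics as a class that may need a mechanism of its own.

This paper supplies such a mechanism. A Hamiltonian flow $\varphi$ preserves the action $\mathcal A(\gamma)$ of each closed curve $\gamma$ of initial values. A network $\psi$ usually does not, and the discrepancy can be computed from the network alone. The difficulty is to convert it into an error bound. The curve $\varphi\circ\gamma$ can be exponentially long, and a long curve can stay close to $\psi\circ\gamma$ while having any action whatever. We prove that nevertheless
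$$
|\mathcal A(\psi\circ\gamma)-\mathcal A(\gamma)|\le K\,\sup\|\varphi-\psi\|\,\operatorname{len}(\gamma),
$$
where the supremum is taken over a thin tube around $\gamma$ and $K$ is independent of $\varphi$.

**Literature review.** Rigorous upper bounds for PINN errors are developed in [2–4]. For Hamiltonian problems, symplecticity is either built into the architecture [5] or monitored through the pointwise defect of the Jacobian [6].

In symplectic topology, the Eliashberg–Gromov theorem says that a smooth uniform limit of symplectic maps is symplectic [7–9]. Müller [10] extended this to embeddings that are approximately symplectic. The capacity arguments in this theory apply on balls where the limit is almost affine. Actions of loops on closed Lagrangian submanifolds are also rigid [11–13]. Actions of general loops are not: Buhovsky and Opshtein [14] constructed a uniform limit of symplectic diffeomorphisms that shrinks a symplectic disc. We know of no earlier rate in the Eliashberg–Gromov theorem for maps that are merely Lipschitz, and of no earlier action rigidity for Hölder limits.

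The one deep result we use is Gromov's Lagrangian intersection theorem. We apply it through Lagrangian suspension, a standard construction [15], in the spirit of Sikorav's argument [11]. The new step compares the unknown flow with a slightly dilated copy of itself, which removes the need for an affine approximation. The relation between loop actions, bounded primitives and Lagrangian rigidity is familiar from Mañé's critical value [16].

**Practical applicability and scope.** The results concern networks that approximate a flow map on an open set of initial values, in canonical coordinates. This includes time-dependent mechanical systems and the classical Lotka–Volterra model in logarithmic variables. The main theorem also covers ReLU networks.

**Organization and contributions.** We prove:

- a linear lower certificate for every Lipschitz network, with a dimension-free constant in the bi-Lipschitz case (Theorem 2);
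- optimal rates for the symplectic defect, and action rigidity for Hölder limits (Corollaries 1 and 2);
- a certificate with leading constant $1$ for smooth networks (Theorem 3);
- a nonlinear signed-residual certificate that uses no derivative of the vector field (Theorem 4);
- a converse showing that the smooth certificate is optimal to first order (Theorem 5).

Section 2 fixes the setting and Section 3 proves the lower bounds. Section 4 treats the PINN residual and Section 5 the converse. Sections 6 and 7 contain examples and limitations.

**Notation.** Norms are Euclidean norms or the induced operator norms. We identify $(q,p)\in\mathbb R^{2n}$ with $q+ip\in\mathbb C^n$ and put
$$
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad \omega(u,v)=u^\top Jv,\qquad \lambda_x(v)=\tfrac12\omega(x,v),
$$
so that $d\lambda=\omega$. For one-forms, $\equiv$ denotes equality modulo exact forms. A *loop* is a Lipschitz map on $S=\mathbb R/\mathbb Z$, taken nonconstant whenever we divide by its length. For an open set $\Omega$, let $\Omega_r=\{\xi:\operatorname{dist}(\xi,\Omega^c)>r\}$. Lipschitz constants satisfy $L\ge1$. A map is *$L$-bi-Lipschitz* if it multiplies all distances by factors in $[L^{-1},L]$.

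## 2. Problem Description

Let $H$ be smooth and consider
$$
\dot x=f(t,x):=J\nabla_xH(t,x),\qquad x(0)=\xi\in\Omega,\qquad t\in[0,T],
$$
where $\Omega\subset\mathbb R^{2n}$ is open. We assume that the solutions $\varphi_t(\xi)$ exist on $[0,T]$. Since $\omega(f,\cdot)=d_xH$, Cartan's formula gives
$$
\varphi_t^*\lambda-\lambda=d_\xi W,\qquad W(t,\xi)=\int_0^t\bigl(\lambda(f)+H\bigr)(s,\varphi_s(\xi))\,ds. \tag{1}
$$
Thus $\varphi=\varphi_t$ is an *exact symplectic embedding*, that is, a smooth embedding $\Omega\to\mathbb R^{2n}$ with $\varphi^*\lambda\equiv\lambda$. In Section 3, $\varphi$ denotes any such embedding.

Let $\psi=\psi_t$ be the trained approximation at the same time, with error
$$
\varepsilon:=\sup_{\xi\in\Omega}\|\varphi(\xi)-\psi(\xi)\|.
$$
The *action* of a loop and the *action defect* of $\psi$ are
$$
\mathcal A(\gamma):=\frac12\int_S\omega(\gamma,\gamma')\,ds,\qquad
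\Delta_\psi(\gamma):=\mathcal A(\psi\circ\gamma)-\mathcal A(\gamma).
$$
Integration by parts shows that any two loops satisfy
$$
\mathcal A(y)-\mathcal A(\tilde y)=\frac12\int_S\omega(y-\tilde y,\,y'+\tilde y')\,ds. \tag{2}
$$
Because $\Delta_\varphi=0$, this yields
$$
|\Delta_\psi(\gamma)|\le\tfrac12\varepsilon\bigl(\operatorname{len}(\psi\circ\gamma)+\operatorname{len}(\varphi\circ\gamma)\bigr).
$$
The last length is unknown. Estimating it with a one-sided Lipschitz constant $\mu$ costs a factor $e^{\mu t}$.

**Main Problem.** Bound $\varepsilon$ from below by computable quantities, without an initial mismatch and without any bound on $D\varphi$ or $D_xf$.

## 3. A Posteriori Error Estimation: Lower Bounds from the Action Defect

We first prove two lemmas on periodic families of embeddings. We then apply them to Lipschitz maps and to smooth maps.

### 3.1. Auxiliary results

We use the following result of Gromov [8, §2.3.B].

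> **Gromov's theorem.** Let $M$ be a closed connected manifold. Every closed embedded Lagrangian submanifold of $T^*M$ on which the canonical one-form is exact meets the zero section.

Consider the closed connected $n$-manifold
$$
\Sigma:=\{e^{i\theta}\nu:\ \theta\in\mathbb R,\ \nu\in\mathbb R^n,\ \|\nu\|=1\}\subset\mathbb C^n.
$$
Given $\rho>0$, we work on $S\times2\rho\Sigma$, with points $(s,z)$. Note that $\|z\|=2\rho$. Pullbacks are taken in both variables, and $z$ also denotes the projection to the second factor.

**Lemma 1 (Moving origins).** *Let $\gamma,y$ be smooth loops, and let $\zeta:S\times2\rho\Sigma\to\mathbb R^{2n}$ be smooth with $\gamma+\zeta\in\Omega$. Put $w=\varphi(\gamma+\zeta)-y$ and $h=\frac12\omega(\gamma,\gamma')-\frac12\omega(y,y')$. Then $\int_Sh\,ds=\mathcal A(\gamma)-\mathcal A(y)$, and*
$$
w^*\lambda\equiv\zeta^*\lambda+\bigl[h+\omega(\zeta,\gamma')-\omega(w,y')\bigr]ds. \tag{3}
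$$

*Proof.* Expanding the left-hand side gives
$$
(\gamma+\zeta)^*\lambda=\zeta^*\lambda+\bigl[\tfrac12\omega(\gamma,\gamma')+\omega(\zeta,\gamma')\bigr]ds+d\bigl(\tfrac12\omega(\gamma,\zeta)\bigr).
$$
The same identity holds with $(y,w)$ in place of $(\gamma,\zeta)$. Exactness of $\varphi$ gives $(y+w)^*\lambda\equiv(\gamma+\zeta)^*\lambda$, and (3) follows. ∎

**Lemma 2 (Periodic families near the inclusion).** *Let $\chi:S\times2\rho\Sigma\to\mathbb R^{2n}$ be smooth, with each $\chi(s,\cdot)$ an embedding and $\|\chi(s,z)-z\|\le\rho$. Suppose that*
$$
\chi^*\lambda\equiv c\,z^*\lambda+\bigl[F_0(s)+F_1(s,z)\bigr]ds
$$
*for a constant $c$ and smooth functions $F_0,F_1$. Then*
$$
\Bigl|\int_SF_0\,ds\Bigr|\le\int_S\max_z|F_1(s,z)|\,ds. \tag{4}
$$

*Proof. Step 1: a cotangent chart.* Let $Q(v)=\sum_jv_j^2$ and $U=\{v\in\mathbb C^n:Q(v)\ne0\}$. Choosing $2\theta=\arg Q(v)$, we can write each $v\in U$ as
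$$
v=e^{i\theta}(a+ib),\qquad a,b\in\mathbb R^n,\quad a\cdot b=0,\quad \|a\|>\|b\|.
$$
This representation is unique up to $(\theta,a,b)\mapsto(\theta+\pi,-a,-b)$. In particular, $d\theta$ is a well-defined closed form on $U$ and on $\Sigma$. With $\nu=a/\|a\|$, the relation $a\cdot b=0$ gives
$$
\lambda=\tfrac12\|v\|^2d\theta+\tfrac12(a\cdot db-b\cdot da)
=\tfrac12\|v\|^2d\theta-\|a\|\,b\cdot d\nu. \tag{5}
$$

Let $\kappa(v)\in T^*\Sigma$ be the covector on the right of (5), based at $e^{i\theta}\nu$. Then $\kappa$ pulls the canonical one-form back to $\lambda$, so it is symplectic and hence a local diffeomorphism. It is also injective. Indeed, $\kappa(v)$ determines $\|a\|^2+\|b\|^2$ and $\|a\|\|b\|$, hence the larger norm $\|a\|$, and then $v$. Thus $\kappa:U\to T^*\Sigma$ is an embedding.

*Step 2: the family stays in the chart.* Let $z=2\rho e^{i\theta}\nu$ and $Q(v)=0$. Writing $e^{-i\theta}v=a+ib$, we have $\|a\|=\|b\|$, and so
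$$
\|v-z\|^2\ge(2\rho-\|a\|)^2+\|a\|^2\ge2\rho^2.
$$
The straight-line homotopy from $z$ to $\chi$ therefore stays in $U$. Together with (5), this gives
$$
z^*\lambda=2\rho^2z^*d\theta\equiv2\rho^2\chi^*d\theta. \tag{6}
$$

*Step 3: suspension.* Suppose that (4) fails. Then one of the two continuous functions $\pm F_0-\max_z|F_1|$ has positive mean. Hence there is a smooth $g(s)$ of mean zero such that $F=F_0+F_1+g$ vanishes nowhere. The form $g\,ds$ is exact. Define
$$
\iota(s,z)=\bigl((s,-F(s,z)),\ \kappa(\chi(s,z))-2c\rho^2d\theta\bigr)\in T^*S\times T^*\Sigma,
$$
where the subtraction takes place in the cotangent fibre. This map is an embedding of a closed $(n+1)$-manifold. It pulls the canonical one-form back to
$$
-F\,ds+\chi^*\lambda-2c\rho^2\chi^*d\theta,
$$
which is exact by (6) and the hypothesis. Its image is therefore a closed exact Lagrangian submanifold of $T^*(S\times\Sigma)$. Since $F$ never vanishes, the image misses the zero section. This contradicts Gromov's theorem. ∎

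### 3.2. Lipschitz case: a linear lower bound

Lemma 2 requires maps close to the identity, whereas $\varphi$ need not be close to any affine map. We obtain such maps by conjugating a small dilation by $\varphi$. Since a dilation rescales action, the two occurrences of the action defect do not cancel.

**Theorem 1 (Action comparison at one scale).** *Let $\rho>0$ and $0<d\le R$. Let $\gamma$ be a loop in $\Omega_{3\rho}$ and $y$ a loop in $\mathbb R^{2n}$. Assume that, whenever $\|\xi-\gamma(s)\|=2\rho$ and $\|\xi'-\xi\|=\rho$,*
$$
\|\varphi(\xi)-y(s)\|\le R,\qquad \|\varphi(\xi')-\varphi(\xi)\|\ge d. \tag{7}
$$
*Then*
$$
|\mathcal A(y)-\mathcal A(\gamma)|\le2\rho\Bigl(1+\frac Rd\Bigr)\operatorname{len}(\gamma)+\frac R2\operatorname{len}(y). \tag{8}
$$

*Proof.* Mollification does not increase the lengths of the loops. By (2) and compactness, it changes their actions and the admissible constants in (7) arbitrarily little. We may therefore assume that both loops are smooth.

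For $\xi$ as in (7), the open ball $B(\varphi(\xi),d)$ is connected, meets the open set $\varphi(B(\xi,\rho))$, and misses its boundary. Hence
$$
B(\varphi(\xi),d)\subset\varphi(B(\xi,\rho)). \tag{9}
$$
Put
$$
\tau=1-\frac d{2R}\in[\tfrac12,1),\qquad w(s,z)=\varphi(\gamma(s)+z)-y(s).
$$
Since $(1-\tau)\|w\|\le d/2$, inclusion (9) allows us to define
$$
\chi(s,z):=\varphi^{-1}\bigl(y(s)+\tau w(s,z)\bigr)-\gamma(s),
$$
and it gives $\|\chi-z\|<\rho$. The map $\chi$ is smooth, and each $\chi(s,\cdot)$ is a composition of embeddings.

Apply Lemma 1 first with $\zeta=z$ and then with $\zeta=\chi$:
$$
\begin{aligned}
w^*\lambda&\equiv z^*\lambda+\bigl[h+\omega(z,\gamma')-\omega(w,y')\bigr]ds,\\
\tau^2w^*\lambda&\equiv\chi^*\lambda+\bigl[h+\omega(\chi,\gamma')-\tau\,\omega(w,y')\bigr]ds.
\end{aligned}
$$
Eliminating $w^*\lambda$, we obtain
$$
\chi^*\lambda\equiv\tau^2z^*\lambda+\bigl[(\tau^2-1)h+\omega(\tau^2z-\chi,\gamma')+\tau(1-\tau)\,\omega(w,y')\bigr]ds.
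$$
Here $\|\tau^2z-\chi\|\le2\rho(1-\tau^2)+\rho$ and $\|w\|\le R$. Lemma 2 with $F_0=(\tau^2-1)h$, followed by division by $1-\tau^2$, yields
$$
|\mathcal A(y)-\mathcal A(\gamma)|\le\Bigl(2\rho+\frac{\rho}{1-\tau^2}\Bigr)\operatorname{len}(\gamma)+\frac{\tau R}{1+\tau}\operatorname{len}(y).
$$
Finally, $1-\tau^2\ge d/(2R)$ and $\tau/(1+\tau)\le1/2$. ∎

**Theorem 2 (Linear lower certificate).** *Let $\varphi:\Omega\to\mathbb R^{2n}$ be an exact symplectic embedding, and let $\psi:\Omega\to\mathbb R^{2n}$ be $L$-Lipschitz. Then every loop $\gamma$ in $\Omega$ satisfies*
$$
\sup_\Omega\|\varphi-\psi\|\ \ge\ \frac1K\min\Bigl\{\frac{|\Delta_\psi(\gamma)|}{\operatorname{len}(\gamma)},\ \operatorname{dist}(\gamma,\Omega^c)\Bigr\} \tag{10}
$$
*with $K=24(4L)^{4n}$. If $\psi$ is $L$-bi-Lipschitz, then (10) holds with $K=50L^3$.*

*Proof.* We may assume that $K\varepsilon<\operatorname{dist}(\gamma,\Omega^c)$. Fix $\eta>\varepsilon$ with $K\eta<\operatorname{dist}(\gamma,\Omega^c)$. It suffices to prove $|\Delta_\psi(\gamma)|\le K\eta\operatorname{len}(\gamma)$ and then let $\eta\downarrow\varepsilon$. We apply Theorem 1 with $y=\psi\circ\gamma$, for which $\operatorname{len}(y)\le L\operatorname{len}(\gamma)$. Both choices of $\rho$ below satisfy $3\rho\le K\eta$.

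*Bi-Lipschitz case.* Take $\rho=4L\eta$. Since $\eta+2L\rho\le9L^2\eta$ and $\rho/L-2\eta=2\eta$, conditions (7) hold with $R=9L^2\eta$ and $d=2\eta$. Thus
$$
|\Delta_\psi(\gamma)|\le\bigl(8L+36L^3+\tfrac92L^3\bigr)\eta\operatorname{len}(\gamma)\le50L^3\eta\operatorname{len}(\gamma).
$$

*General case.* Let $k=\lceil(4L)^{2n}\rceil$ and $\rho=2k\eta$. The first condition in (7) holds with $R=5kL\eta$. We derive the second from preservation of volume.

Fix $\xi$ as in (7), and let $d_\xi$ be the distance from $\varphi(\xi)$ to $\varphi(\partial B(\xi,\rho))$. As in (9), the segment from $\varphi(\xi)$ to a nearest point lies in $\varphi(\overline B(\xi,\rho))$. Its preimage is a path from $\xi$ to $\partial B(\xi,\rho)$. Choose points $\xi_j$ on this path with $\|\xi_j-\xi\|=2j\eta$ for $0\le j<k$.

The open balls $B(\xi_j,\eta)$ are disjoint and lie in $B(\xi,\rho)$. On the $j$-th ball we have $\|\varphi-\varphi(\xi_j)\|\le(L+2)\eta\le3L\eta$. All their images therefore lie within distance $d_\xi+3L\eta$ of $\varphi(\xi)$. Comparing volumes gives
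$$
k\eta^{2n}\le(d_\xi+3L\eta)^{2n},
$$
and so $d_\xi\ge L\eta$. Taking $d=L\eta$ in (8), and using $16L^2\le k\le\frac{17}{16}(4L)^{2n}$, we find
$$
\frac{|\Delta_\psi(\gamma)|}{\eta\operatorname{len}(\gamma)}\le4k+20k^2+\tfrac52kL^2\le21k^2\le24(4L)^{4n}.\qquad∎
$$

**Remark 1 (Localization).** One may replace $\Omega$ by a tube around $\gamma$. The Lipschitz constant is then needed only in that tube, and (10) locates the error there.

The next lemma is the usual duality between loop integrals and bounded primitives (compare [16]).

**Lemma 3 (Bounded primitives).** *Let $g$ be a locally Lipschitz map from an open set $V\subset\mathbb R^{2n}$ to $\mathbb R^{2n}$. If $|\Delta_g(\gamma)|\le m\operatorname{len}(\gamma)$ for all loops in $V$, then some locally Lipschitz function $u$ satisfies $\|g^*\lambda-\lambda-du\|\le m$ almost everywhere.*

*Proof.* Work on one component and fix a base point. For a Lipschitz path $c$, put $I(c)=\int_{g\circ c}\lambda-\int_c\lambda$. Let $u(v)$ be the infimum of $I(c)+m\operatorname{len}(c)$ over paths from the base point to $v$. Closing these paths by one fixed return path shows that $u(v)$ is finite. Appending a segment $[v,v']\subset V$ in either direction gives
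$$
|u(v')-u(v)-I([v,v'])|\le m\|v'-v\|.
$$
Hence $u$ is locally Lipschitz, and the claimed bound holds wherever both $u$ and $g$ are differentiable. ∎

**Corollary 1 (Rates in the Eliashberg–Gromov theorem).** *In the setting of Theorem 2, the following hold.*

1. *On $\Omega_{K\varepsilon}$, we have $\psi^*\omega-\omega=d\alpha$ in the sense of distributions, with $\|\alpha\|_{L^\infty}\le K\varepsilon$.*
2. *If $k\ge2$, $B(\xi,1)\subset\Omega$, and $\psi\in C^k$ has derivatives of orders $1,\dots,k$ bounded by $L$, then*
$$
\|D\psi(\xi)^\top JD\psi(\xi)-J\|\le C(n,k,L)\,\varepsilon^{1-1/k}.
$$

*Proof.* Part 1 follows from Theorem 2 and Lemma 3.

For part 2 we may assume that $\varepsilon$ is small. Let $\sigma$ be a coefficient of $\psi^*\omega-\omega$. Let $\bar\sigma(r)$ be its mean over the disc of radius $r$ about $\xi$ in the corresponding coordinate plane. For $r\le1/2$, Stokes' theorem and (10) give $|\bar\sigma(r)|\le2K\varepsilon/r$.

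By Taylor's theorem, $\bar\sigma(r)$ differs by $O(r^{k-1})$ from a polynomial of degree at most $k-2$ with constant term $\sigma(\xi)$. Extrapolating from the radii $r,2r,\dots,(k-1)r$ gives $|\sigma(\xi)|\le C(\varepsilon/r+r^{k-1})$. Now let $r\downarrow\varepsilon^{1/k}$. ∎

Theorem 1 also applies below Lipschitz regularity. If $y$ is a closed curve with Hölder exponent greater than $1/2$, then $\mathcal A(y)$ is defined as a Young integral. It is the limit of the actions of inscribed polygons [17].

**Corollary 2 (Hölder limits preserve action).** *Let $\psi$ be a locally uniform limit of exact symplectic embeddings of $\Omega$. Suppose that*
$$
\|\psi(\xi)-\psi(\xi')\|\le L\|\xi-\xi'\|^\alpha,\qquad
\|\xi-\xi'\|\le L\|\psi(\xi)-\psi(\xi')\|^\beta,
$$
*where $\alpha,\beta\le1$, $\alpha>1/2$ and $\beta(1+\alpha)>1$. Then $\mathcal A(\psi\circ\gamma)=\mathcal A(\gamma)$ for every loop $\gamma$ in $\Omega$. This applies in particular when $\alpha=\beta>(\sqrt5-1)/2$.*

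*Proof.* Let $\rho=1/N$ with $N$ large, and let $y_N$ interpolate $\psi\circ\gamma$ linearly at the points $j/N$. With constants independent of $N$,
$$
\|y_N-\psi\circ\gamma\|_\infty\le C\rho^\alpha,\qquad \operatorname{len}(y_N)\le C\rho^{\alpha-1}.
$$
For each $N$, an approximating embedding sufficiently close to $\psi$ satisfies (7) with $R=C'\rho^\alpha$ and $d=\frac12(\rho/L)^{1/\beta}$. By (8),
$$
|\mathcal A(y_N)-\mathcal A(\gamma)|\le C''\bigl(\rho+\rho^{1+\alpha-1/\beta}+\rho^{2\alpha-1}\bigr)\longrightarrow0.\qquad∎
$$

No uniform Hölder bound on the approximating embeddings is assumed.

### 3.3. Smooth case: a sharpened bound

When the network is smooth and nearly symplectic, a moving linear frame can replace the dilation.

**Theorem 3 (Certificate with leading constant one).** *Let $\psi$ be smooth, let $\gamma$ be a smooth loop in $\Omega_{3\rho}$, and suppose that $y=\psi\circ\gamma$ is nonconstant. For any smooth loop $A(s)$ of symplectic matrices, define*
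$$
a=\max_s\|A(s)\|,\qquad
b=\max_{s,\ \|z\|=2\rho}\|\psi(\gamma(s)+z)-y(s)-A(s)z\|,
$$
$$
r=\int_S\bigl(2\rho\|\gamma'-A^{-1}y'\|+5\rho^2\|A^{-1}A'\|\bigr)ds.
$$
*Then*
$$
\varepsilon\ \ge\ \min\Bigl\{\frac\rho a,\ \frac{|\Delta_\psi(\gamma)|-r}{\operatorname{len}(\psi\circ\gamma)}\Bigr\}-b. \tag{11}
$$

*Proof.* We may assume that $a(\varepsilon+b)<\rho$. Put $w=\varphi(\gamma+z)-y$ and $\chi=A^{-1}w$. We have $\|w-Az\|\le\varepsilon+b$, and symplectic matrices satisfy $\|A^{-1}\|=\|A\|$. Consequently $\|\chi-z\|\le\rho$ and $\|\chi\|\le3\rho$.

Since $w^*\lambda=\chi^*\lambda+\frac12\omega(\chi,A^{-1}A'\chi)\,ds$, Lemma 1 gives $\chi^*\lambda\equiv z^*\lambda+(h+F_1)\,ds$, where
$$
F_1=\omega(z,\gamma'-A^{-1}y')-\omega(w-Az,y')-\tfrac12\omega(\chi,A^{-1}A'\chi).
$$
Lemma 2 now yields
$$
|\Delta_\psi(\gamma)|\le(\varepsilon+b)\operatorname{len}(y)+r, \tag{12}
$$
which proves (11). ∎

## 4. Application to Physics-Informed Neural Networks

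A symplectic architecture has zero action defect even if it follows the wrong Hamiltonian. To detect this, we apply Theorem 2 in extended phase space.

Let $\psi_t(\xi)$ be smooth in $(t,\xi)$, and define
$$
\mathcal R(t,\xi):=\partial_t\psi_t(\xi)-f(t,\psi_t(\xi)),\qquad
\varepsilon_*:=\sup_{[0,T]\times\Omega}\|\varphi_t(\xi)-\psi_t(\xi)\|.
$$
Assume that the exact and approximate trajectories lie in a convex set on which $\|f\|\le G$. Adjoin a canonical pair $(q_{n+1},p_{n+1})=(E,t)$ and set
$$
\Psi(\xi,E,t):=\bigl(\psi_t(\xi),\ E+H(t,\psi_t(\xi)),\ t\bigr)
$$
on $\Omega\times\mathbb R\times(0,T)$. Assume that $\Psi$ is Lipschitz, which always holds after restricting to a ball compactly contained in $\Omega$. Let $K_\Psi$ be its constant from Theorem 2 in dimension $2n+2$. This constant involves only first derivatives of the network and of $H$, and hence no derivative of $f$.

**Theorem 4 (Nonlinear signed-residual certificate).** *For a smooth path $c:[0,1]\to\Omega$ and times $0<t_0<t_1<T$, define*
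$$
P:=\int_{t_0}^{t_1}\!\int_0^1\omega\bigl(\mathcal R(t,c(u)),\ D\psi_t(c(u))c'(u)\bigr)\,du\,dt.
$$
*Then*
$$
\varepsilon_*\ge\frac1{(1+G)K_\Psi}\min\Bigl\{\frac{|P|}{2(t_1-t_0+\operatorname{len}c)},\ \operatorname{dist}(c,\Omega^c),\ t_0,\ T-t_1\Bigr\}. \tag{13}
$$

*Proof.* Define $\Phi$ like $\Psi$, with $\varphi_t$ in place of $\psi_t$. It is an embedding, and (1) gives
$$
\Phi^*(\lambda+E\,dt)=\lambda+E\,dt+dW.
$$
Thus $\Phi$ is exact symplectic for $\tilde\omega=\omega+dE\wedge dt$. Since $\|\nabla_xH\|=\|f\|\le G$, we have $\|\Phi-\Psi\|\le(1+G)\varepsilon_*$.

Let $\Gamma$ be the boundary loop of the parametrized rectangle $(t,u)\mapsto(c(u),0,t)$. Its length is $2(t_1-t_0+\operatorname{len}c)$. On this rectangle $\tilde\omega$ vanishes, while
$$
\Psi^*\tilde\omega(\partial_t,\partial_u)=\omega(\partial_t\psi,\partial_u\psi)-d_xH(\partial_u\psi)=\omega(\mathcal R,\partial_u\psi).
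$$
Stokes' theorem gives $|\Delta_\Psi(\Gamma)|=|P|$. Now apply Theorem 2. ∎

**Corollary 3 (Hard-constrained PINNs).** *Suppose that $\psi_0=\mathrm{id}$ and $\psi\ne\varphi$. Then at least one of the certificates (10) and (13) is strictly positive for some choice of times and curves.*

*Proof.* If all action defects vanish, each $D\psi_t$ is symplectic and hence invertible. If all the integrals $P$ vanish as well, shrinking the rectangles gives $\omega(\mathcal R,D\psi_tv)=0$ for every $v$. Then $\mathcal R=0$, and uniqueness of solutions forces $\psi=\varphi$. ∎

**Remark 2 (A companion upper bound).** Suppose that $\psi_0=\mathrm{id}$ and that each $\psi_t$ is $L$-bi-Lipschitz. If $\dot\zeta=-D\psi_t(\zeta)^{-1}\mathcal R(t,\zeta)$ and $\zeta(0)=\xi$, then $\psi_t(\zeta(t))=\varphi_t(\xi)$. This is the classical nonlinear variation of constants [18]. It gives
$$
\|\varphi_t(\xi)-\psi_t(\xi)\|\le L^2\int_0^t\sup_\Omega\|\mathcal R(s,\cdot)\|\,ds
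$$
as long as $L$ times the integral is below $\operatorname{dist}(\xi,\Omega^c)$. Upper and lower certificates are thus both available without stability constants of $f$.

## 5. Certificate-Informed Correction and Optimality

A lower certificate that uses only the Hamiltonian nature of the dynamics cannot exceed the distance from $\psi$ to the set of Hamiltonian maps. We show that loops recover this distance to first order. For $V\subset\Omega$, put
$$
\mathcal E(V):=\inf_\varphi\sup_V\|\varphi-\psi\|,\qquad
\mathcal M(V):=\sup_{\gamma\subset V}\frac{|\Delta_\psi(\gamma)|}{\operatorname{len}(\psi\circ\gamma)},
$$
where $\varphi$ ranges over time-one maps of compactly supported, time-dependent Hamiltonians.

We use the extension-after-restriction principle [9, 19]: a symplectic embedding defined near a compact convex set agrees on that set with such a time-one map.

**Theorem 5 (Distance to Hamiltonian maps).** *Let $\Omega$ be bounded and convex. Let $\psi$ be smooth and $L$-bi-Lipschitz, with $\|D^2\psi\|\le M$ and $\|D\psi^\top JD\psi-J\|\le\delta$. There is $C=C(L,M)$, independent of $n$, such that the following hold whenever $\delta,\eta\le1/C$.*

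1. *If $\mathcal E(\Omega)<\eta$, then $\mathcal M(\Omega_{C\eta})\le(1+C(\delta+\eta))\,\eta$.*
2. *If $\mathcal M(\Omega)<\eta$, then $\mathcal E(\Omega_{C\eta})\le(1+C\delta)\,\eta$.*

*Proof. Part 1.* Choose $\varphi$ with $\varepsilon<\eta$. By mollification it suffices to consider smooth loops. Put
$$
B=D\psi(\gamma),\qquad Z=J^{-1}B^\top JB,\qquad A=BZ^{-1/2}.
$$
The inverse square root is defined by the binomial series, since $\|Z-I\|\le\delta\le1/2$. The identity $Z^\top J=JZ$ passes to $Z^{-1/2}$, and so $A^\top JA=J$. The series also gives
$$
\|A-B\|\le L\delta,\qquad \|A\|\le2L,\qquad \|A'\|\le C_1(L,M)\|\gamma'\|.
$$
Take $\rho=4L\eta$ in Theorem 3. For $C$ large enough,
$$
b\le2L\delta\rho+2M\rho^2\le C_2(\delta+\eta)\eta\le\eta,
$$
and hence $a(\varepsilon+b)<\rho$. Moreover, $\|\gamma'-A^{-1}y'\|\le2L^2\delta\|\gamma'\|$ and $\operatorname{len}(\gamma)\le L\operatorname{len}(y)$. It follows that $r\le C_3(\delta+\eta)\eta\operatorname{len}(y)$. Inequality (12) proves the claim.

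*Part 2.* Let $g=\psi^{-1}$ on $\psi(\Omega)$. Lemma 3 applies to $g$ with $m=\mathcal M(\Omega)<\eta$. Mollifying the function $u$ gives a smooth form $\alpha=g^*\lambda-\lambda-d\tilde u$ on the relatively compact subset $\psi(\Omega_\eta)$, with
$$
\|\alpha\|\le\eta,\qquad d\alpha=g^*\omega-\omega,\qquad \|d\alpha\|\le L^2\delta\le\tfrac12.
$$

We now use Moser's method [20]. The forms $\omega_\tau=\omega+(1-\tau)d\alpha$, $0\le\tau\le1$, are nondegenerate. Define $X_\tau$ by $\omega_\tau(X_\tau,\cdot)=\alpha$. Then
$$
\|X_\tau\|\le\frac{\eta}{1-L^2\delta}\le2\eta.
$$
The image under $g$ of a trajectory of $X_\tau$ has speed at most $2L\eta$. The flow $\vartheta_\tau$ therefore exists up to time $1$ on $\psi(\Omega_{3L\eta})$.

By Cartan's formula, $\vartheta_\tau^*\omega_\tau$ is independent of $\tau$. Thus $\vartheta_1\circ\psi$ is a symplectic embedding of $\Omega_{3L\eta}$ within distance $\eta/(1-L^2\delta)$ of $\psi$. Apply the extension principle on the closure of $\Omega_{4L\eta}$. ∎

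## 6. Examples

### 6.1. Amplitude drift with exact volume preservation

Let $\Omega$ be the unit ball of $\mathbb C^2$ and $H=\frac12\|z\|^2$, so that $\varphi_t(z)=e^{-it}z$. For $b>0$, consider
$$
\psi_t(z)=e^{-it}(e^{bt}z_1,\ e^{-bt}z_2).
$$
This map satisfies the initial condition and preserves volume. Its error is $e^{bt}-1$, while the scalar lower certificate of [1] is zero. For the circle $\gamma$ of radius $r<1$ in the $z_1$-plane,
$$
\frac{|\Delta_{\psi_t}(\gamma)|}{\operatorname{len}(\psi_t\circ\gamma)}=r\sinh(bt).
$$
Letting $b\to0$ and then $r\to1$ shows that the linear rate in Theorem 2 and the leading constant in Theorem 3 are optimal.

### 6.2. A rapidly varying force

Let $H=\kappa^{-1}\cos(\kappa q)$ on $\mathbb R^2$. Then $f=(0,\sin\kappa q)$, $G=1$, and the one-sided Lipschitz constants are $\pm\kappa/2$. The approximation $\psi_t(q,p)=(q,p+t)$ is symplectic and hard-constrained.

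The elementary estimate $\|\int_0^T\mathcal R\,dt\|\le(1+\kappa T)\varepsilon_*$ gives a lower bound that tends to zero as $\kappa\to\infty$. For $c(u)=(u,0)$, however,
$$
|P|=(t_1-t_0)\bigl(1+O(\kappa^{-1})\bigr),
$$
and $K_\Psi$ is bounded independently of $\kappa$. Certificate (13) therefore stays bounded away from zero.

### 6.3. The role of regularity

The maps $(q,p)\mapsto(q+\eta\sin(\eta^{-1/k}q),p)$, $0<\eta\le1$, lie within $\eta$ of the identity. Their derivatives of orders $1,\dots,k$ are uniformly bounded, and their symplectic defect at the origin is $\eta^{1-1/k}$. The exponent in Corollary 1 is thus optimal for every $k$.

Some regularity of $\psi$ is indispensable. Buhovsky and Opshtein [14] constructed a homeomorphism of $\mathbb C^3$ that is a uniform limit of symplectic diffeomorphisms and restricts to $(z,0,0)\mapsto(z/2,0,0)$ on a disc. It divides the action of a circle in that disc by four. By Corollary 2, no such homeomorphism can be bi-Hölder with exponent above $(\sqrt5-1)/2$.

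## 7. Discussion and Conclusion

For Hamiltonian systems, a violation of the integral invariants forces a proportional uniform error, however strongly the exact flow stretches curves. Loops of initial values detect non-symplectic behaviour, and space-time loops detect an incorrect Hamiltonian. Together they give a positive certificate for every smooth hard-constrained network that is not exact. For smooth, nearly symplectic networks, the largest action defect per unit length equals the distance to the Hamiltonian maps to first order, up to a thin boundary layer.

### Limitations

The certificates bound the largest error over a tube of initial values. They do not bound the error of a prescribed trajectory or a mean-square error. A rigorous implementation needs verified Lipschitz bounds and validated quadrature, and we report no numerical experiments. The constant for general Lipschitz maps grows exponentially with $n$, so the bi-Lipschitz and smooth forms are the ones suited to computation.

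We do not claim that the power $L^3$ or the exponent $(\sqrt5-1)/2$ is optimal. Whether action rigidity holds for all Hölder exponents above $1/2$ is not settled here.
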